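# The Query Complexity of Approximate Profit Maximization using Comparison Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices $n$ divisible items for a buyer who has budget $B$ and unknown additive values on a grid of resolution $\delta$. She can only ask which of two price vectors induces the larger weighted purchase. Barat, Barman, Das, and Midigeshi showed that $O(n\log(1/\delta)+B^2)$ such comparisons yield essentially optimal profit, by recovering every value. We ask how many queries a seller can save if she accepts a $1/\alpha$ fraction of the optimum.

For $B\le n-2$ and a sufficiently fine grid, we prove that every randomized $\alpha$-approximation needs $(n-\lceil B\rceil-1)R(\alpha)/\ln 3-2$ queries, where $R(\alpha)$ solves
$$\sum_{k\ge1}\frac{e^{-k\alpha R}}{k\alpha-1}=1 .$$
The bound holds for every oracle with three possible answers. Its leading constant is exact for that class when $\alpha$ is fixed and $B,\log(1/\delta)=o(n)$.

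We also give an algorithm that uses $O(nR(\alpha))$ comparisons, plus an additive overhead. For $1\le B\le n/2$ and inverse-polynomial $\delta\le n^{-8}$, the two results give tight trade-offs. A $(1+\varepsilon)$-approximation with $1/n\le\varepsilon\le1/2$ takes $\Theta(n\log(1/\varepsilon))$ comparisons. With $q$ comparisons, where $B\log n+\log^7n\ll q\le n/3$, the best ratio is $\ln(n/q)-\ln\ln(n/q)\pm O(1)$.

## 1 Introduction

Pricing for a budgeted additive buyer is a basic problem in learning from revealed preferences [ACD+15]. The seller posts prices $\mathbf p\in[0,1]^n$, and the buyer purchases an optimal solution $\mathbf x^*(\mathbf p)$ of the fractional knapsack problem
$$\max_{\mathbf x\in[0,1]^n}\ \mathbf v^\top\mathbf x\quad\text{s.t.}\quad\mathbf p^\top\mathbf x\le B .$$
The seller knows her costs $\mathbf c$ but not the values $\mathbf v$, and she earns $(\mathbf p-\mathbf c)^\top\mathbf x^*(\mathbf p)$.

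Barat, Barman, Das, and Midigeshi [BBDM26] study a seller who never sees a bundle. She submits two price vectors and learns only which of the induced bundles has the larger weight. They recover $\mathbf v$ up to scale with $O(n\log(1/\delta)+B^2)$ comparisons, and they show that recovery needs $\Omega(n\log(1/\delta))$. They then compute near-optimal prices from the recovered values.

Their lower bound counts the bits of $\mathbf v$, so it does not apply to profit. One price vector can be good for exponentially many buyers. Moreover, an optimal sale is governed by just two cutoffs, one on $v_i$ and one on $v_i/c_i$. One might therefore hope to earn a constant fraction of the optimum from very few comparisons. We show that this is impossible, and we quantify what any given number of comparisons can earn.

**Our Results.** The answer is described by the function $R$ above. It satisfies
$$R(\alpha)\sim\frac{e^{-\alpha}}{\alpha}\quad(\alpha\to\infty),\qquad R(2)\approx0.182,\qquad R(1+\varepsilon)=\ln\frac1\varepsilon+o(1)\quad(\varepsilon\to0).$$

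Our main result (Theorem 2) is that an $\alpha$-approximation needs $(n-\lceil B\rceil-1)R(\alpha)/\ln3-2$ queries whenever $B\le n-2$ and $\delta\le B(1-1/\alpha)^2/(16n^5)$. Below this threshold, the success probability decays exponentially in the number of missing queries. For example, on such a grid and with $B=o(n)$, half the optimal profit costs more than $0.165n$ queries for large $n$.

For additive error $\varepsilon\ge2n^2\delta$ and $B\le n/2$, we prove a lower bound of $\Omega(n\log(B/\varepsilon))-O(n)$ (Theorem 3). In particular, the $n\log(1/\delta)$ term in the profit theorem of [BBDM26] is necessary when $1\le B\le n/2$ and $\delta\le n^{-3}$.

Two upper bounds show that $R$ is the right function. The first is an algorithm that uses $O(nR(\alpha))$ comparisons, plus an overhead that is near-linear in $B$ and polynomial in $\alpha$, $1/(\alpha-1)$, and $\log(1/\delta)$ (Theorem 7). It yields the tight trade-offs in the abstract (Corollary 14). The second shows that arbitrary three-valued questions attain the constant $R(\alpha)/\ln 3$ exactly, for fixed $\alpha$ and $B,\log(1/\delta)=o(n)$ (Theorem 15).

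**Our Techniques.** Both directions pass through a simpler problem. Each item has a hidden margin $z_i\ge0$. The seller chooses a markup $y_i$ and earns it if $y_i\le z_i$.

For the lower bound, we embed this problem using high-valued decoy items that carry no profit. We then construct a margin distribution under which, for every fixed markup, the revenue minus $z/\alpha$ has exponential moment at most $e^{-R(\alpha)}$. Summing over the leaves of the decision tree gives the bound. The summation is the usual dual argument of rate–distortion theory [Ber71, KV12]. The new ingredients are the embedding and the explicit worst-case distribution.

For the algorithm, we show that one comparison implements a group test. We locate the two cutoffs by sampling, which leaves only the markups to choose. When $\alpha$ is large, most items receive a common random markup. About a $1/\alpha$ fraction of them are pooled, and each pool is priced for its best member without identifying that member.

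**Additional Related Work.** Amin et al. [ACD+15] introduced the pricing problem with observed bundles and solved it with $O(n\log(1/\delta))$ queries. Lemma 10(i) and Lemma 11 below adapt their description of optimal prices. Balcan et al. [BDM+14] learn linear utilities from bundle queries. We know of no earlier lower bound for profit in the comparison model, nor of a sublinear-query algorithm for it beyond uninformed pricing.

Query lower bounds for pricing are known in other models, including quasi-linear buyers with concave valuations [JMT17] and a single item with an unknown value distribution [TWZ26]. Other work restricts the size of a menu or price list [BSXY10, JL26], whereas we restrict the total information about all items. Exact bits-per-item trade-offs of a similar kind appear in advice complexity [BFKM17]. Our algorithm uses the standard log-uniform random price (see, e.g., [BBM08]), group testing [DH00], and Cohen's estimator for sums [Coh97].

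## 2 Notation and Preliminaries

We use the model of [BBDM26], with $n\ge4$. The values are distinct elements of $\{\delta,2\delta,\dots,1\}$, so $n\delta\le1$. Only their ratios matter, so we take $1/\delta$ to be an integer. As in [BBDM26], every instance satisfies
$$0<B\le(n-1)\left(\frac{\min_iv_i}{\max_iv_i}-\frac{\delta^2}{n^2}\right).\tag{1}$$

The buyer purchases greedily in decreasing order of the *ratios* $v_i/p_i$, breaking ties by a fixed unknown order. Item $i$ is *bought* if $x_i^*(\mathbf p)>0$. For a fixed unknown $\mathbf w\in\mathbb R^n_{>0}$, the oracle returns
$$\mathcal O_{\mathbf w}(\mathbf p,\mathbf p')=\operatorname{sign}\big(\mathbf w^\top\mathbf x^*(\mathbf p)-\mathbf w^\top\mathbf x^*(\mathbf p')\big).$$
Write $\Pi(\mathbf p)=(\mathbf p-\mathbf c)^\top\mathbf x^*(\mathbf p)$ and $\mathsf{OPT}=\sup_{\mathbf p\in[0,1]^n}\Pi(\mathbf p)$.

**Definition 1 (Approximate Profit Maximization).** A randomized algorithm receives $n$, $B$, $\delta$, costs $\mathbf c\in[0,1]^n$, and oracle access. It is an *$\alpha$-approximation* if its output $\mathbf p$ satisfies $\mathbb E\,\Pi(\mathbf p)\ge\mathsf{OPT}/\alpha$ on every instance. Its *query complexity* is its worst-case expected number of queries. We place no restriction on computation.

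The revenue of a markup $y\ge0$ against a margin $z\ge0$ is
$$r(y,z)=y\cdot\mathbb 1[y\le z].$$
We write $t_+=\max\{t,0\}$.

**Definition 2 (Rate).** For $\alpha>1$, let $a>0$ solve $\sum_{k\ge1}e^{-ka}/(k\alpha-1)=1$, and set $R(\alpha)=a/\alpha$.

The sum is continuous in $(a,\alpha)$ and decreases strictly from $\infty$ to $0$ as $a$ grows. Hence $a$ is unique, and $R$ is positive and continuous. With $\gamma=1/\alpha$, the expansion $1/(e^y-1)=\sum_{k\ge1}e^{-ky}$ turns the defining equation into
$$\int_a^\infty\frac{\gamma e^{\gamma(y-a)}}{e^y-1}\,dy=1.\tag{2}$$

**Proposition 1.** *As $\alpha\to\infty$, we have $R(\alpha)=(1+O(1/\alpha))\,e^{-\alpha}/\alpha$. As $\alpha\to1$, we have $R(\alpha)=\ln\frac1{\alpha-1}+o(1)$.*

*Proof.* The defining equation reads $\alpha=\sum_ke^{-ka}/(k-\gamma)$. For $\gamma\le1/2$ we have $0\le\frac1{k-\gamma}-\frac1k\le\frac{2\gamma}{k^2}$. Hence $-\ln(1-e^{-a})=\alpha-O(1/\alpha)$, which gives the first claim.

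For the second, the term $k=1$ in Definition 2 gives $e^{-a}\le\alpha-1$. The other terms therefore sum to $O((\alpha-1)^2)$, and so $e^{-a}=(1-o(1))(\alpha-1)$. ∎

## 3 Lower Bound for Profit Maximization using Comparison Oracle

This section proves the following two theorems.

**Theorem 2.** *Let $\alpha>1$, $0<B\le n-2$, and $\delta\le B(1-1/\alpha)^2/(16n^5)$. Put $N=n-\lceil B\rceil-1$.*

*(i) Every $\alpha$-approximation has query complexity at least $NR(\alpha)/\ln3-2$.*

*(ii) For every algorithm that makes at most $q$ queries, there is an instance on which*
$$\Pr[\Pi(\mathbf p)\ge\mathsf{OPT}/\alpha]\le4\cdot3^q\,e^{-NR(\alpha)}.$$

**Theorem 3.** *Let $0<B\le n/2$ and $\varepsilon\ge2n^2\delta$. Every algorithm that guarantees $\mathbb E\,\Pi(\mathbf p)\ge\mathsf{OPT}-\varepsilon$ has query complexity at least $\lfloor n/2\rfloor\log_3\frac{B}{4\varepsilon}-2n$.*

### 3.1 Lower Bound Construction

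Fix an integer $N$ with $1\le N\le n-B$ and reals $h,M>0$. Put $c_0=\frac B{n-1}+3n\delta$, and suppose that
$$c_0+hM\le\min\{1,B/N\}.\tag{3}$$
Each $\mathbf z\in[0,M]^N$ defines an instance with two kinds of items.

- Each *active* item $i\in[N]$ has cost $c_0$. Its value is the largest number $(i+jn)\delta$, with $j\in\mathbb Z$, that is at most $(1-n\delta)(c_0+hz_i)$.
- The other $n-N$ items are *decoys*. They have cost $1$ and values $1,1-\delta,1-2\delta,\dots$.

The costs do not depend on $\mathbf z$.

**Lemma 4.** *The instance is valid, and $\mathsf{OPT}\ge h\sum_iz_i-2n^2\delta$. Moreover, every $\mathbf p\in[0,1]^n$ satisfies*
$$\Pi(\mathbf p)\le h\sum_{i\le N}r(y_i,z_i),\qquad\text{where } y_i=(p_i-c_0)_+/h .$$

*Proof.* Every active value satisfies
$$c_0+hz_i-2n\delta\le v_i\le(1-n\delta)(c_0+hz_i)\le1-n\delta,$$
and every decoy value exceeds $1-n\delta$. In units of $\delta$, the active values have distinct residues modulo $n$. Thus all values are distinct. They are at least $\frac B{n-1}+n\delta$, so (1) holds.

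Price each decoy at $1$ and each active item at $(1-\xi)v_i$, for small $\xi>0$. The active items come first in the greedy order, and by (3) they all fit. The decoys contribute no profit. Letting $\xi\to0$ gives $\mathsf{OPT}\ge\sum_{i\le N}(v_i-c_0)\ge h\sum_iz_i-2n^2\delta$.

Now consider any $\mathbf p$. If every decoy is bought in full, the seller's cost is at least $n-N\ge B$, so $\Pi(\mathbf p)\le0$.

Otherwise, every bought item has ratio at least that of some decoy, and hence at least $1-n\delta$. A bought active item then has $p_i\le c_0+hz_i$, so $y_i\le z_i$. It contributes at most $hy_i=h\,r(y_i,z_i)$. Decoys never contribute positively. ∎

The next lemma turns a bound for one item into a bound for all adaptive algorithms.

**Lemma 5.** *Let $\gamma\in(0,1]$, and let $z$ be a random variable in $[0,M]$ with $\mathbb E\,e^{r(y,z)-\gamma z}\le\Lambda$ for all $y\ge0$. Run any algorithm on the instance defined by $N$ independent copies of $z$. Its output $\mathbf p$ and its number of queries $q$ satisfy*
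$$\mathbb E\left[3^{-q}\exp\left(\frac{\Pi(\mathbf p)-\gamma\,\mathsf{OPT}}h\right)\right]\le\Lambda^N e^{2n^2\delta/h}.$$

*Proof.* Fix the algorithm's randomness, so that it becomes a ternary decision tree. Each leaf $t$ has a depth $q_t$ and a price vector. The price vector determines markups $\mathbf y^t$ as in Lemma 4, and these do not depend on $\mathbf z$.

Whichever leaf is reached, Lemma 4 bounds the quantity inside the expectation by
$$e^{2n^2\delta/h}\sum_t3^{-q_t}\prod_{i\le N}e^{r(y^t_i,z_i)-\gamma z_i}.$$
By independence, each product has expectation at most $\Lambda^N$. Kraft's inequality gives $\sum_t3^{-q_t}\le1$. ∎

### 3.2 The Hard Distribution

**Lemma 6.** *Let $\gamma=1/\alpha$, and let $a$ be as in Definition 2. Then*
$$\mu(z)=(1-e^{-a})\,e^{\gamma(z-a)}\,\frac{e^z}{(e^z-1)^2},\qquad z\ge a,$$
*is a probability density. For $z\sim\mu$ and all $y\ge0$, we have $\mathbb E\,e^{r(y,z)-\gamma z}\le e^{-R(\alpha)}$.*

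*Proof.* The last factor of $\mu$ is the derivative of $-1/(e^z-1)$. Integration by parts and (2) give
$$\int_a^\infty\mu(z)\,dz=(1-e^{-a})\left(\frac1{e^a-1}+1\right)=1.$$
Direct integration gives
$$\mathbb E\big[e^{-\gamma(z-a)}\mathbb 1[z\ge y]\big]=\frac{1-e^{-a}}{e^{\max\{y,a\}}-1},$$
which equals $e^{-a}$ at $y=0$. Since $e^{r(y,z)}=1+(e^y-1)\mathbb 1[z\ge y]$, we obtain
$$\mathbb E\,e^{r(y,z)-\gamma(z-a)}=e^{-a}+(1-e^{-a})\frac{e^y-1}{e^{\max\{y,a\}}-1}\le1.$$
Finally, $\gamma a=R(\alpha)$. ∎

Equality holds for every $y\ge a$. Thus $\mu$ equalizes exponential moments across markups, just as the equal-revenue distribution equalizes expected revenues.

### 3.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $\gamma=1/\alpha$, $\kappa=1-\gamma$, $M=2n/\kappa^2$, and $h=B/(2n^2M)$. The hypothesis on $\delta$ says exactly that $2n^2\delta/h\le1/2$. Condition (3) holds because
$$c_0+hM\le\frac B{n-1}+\frac B{n^2}\le\frac B{n-2}\le\min\{1,B/N\}.$$

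For $z\ge1$ we have $\mu(z)\le3e^{-\kappa z}$. Hence $\Pr_\mu[z>M]\le3e^{-2n/\kappa}/\kappa\le1/(2n)$. By Lemma 6, the distribution $\mu$ conditioned on $z\le M$ meets the hypothesis of Lemma 5 with $\Lambda=e^{-R(\alpha)}/(1-\frac1{2n})$. Therefore
$$\mathbb E\big[3^{-q}e^{(\Pi(\mathbf p)-\mathsf{OPT}/\alpha)/h}\big]\le2e^{1/2}e^{-NR(\alpha)}\le4e^{-NR(\alpha)}.$$

For an $\alpha$-approximation, Jensen's inequality gives $\mathbb E[q]\ln3\ge NR(\alpha)-\ln4$, which proves (i). Markov's inequality proves (ii). In both cases, a bound on the average over instances implies the same bound for some instance. ∎

*Proof of Theorem 3.* The claim is trivial unless $\varepsilon\le B/9$. Take $N=\lfloor n/2\rfloor$, $h=\varepsilon/n$, and $M=B/(2\varepsilon)$. Then
$$c_0+hM\le\frac{4B}{3n}+\frac{3\varepsilon}{2n}+\frac B{2n}\le\frac{2B}n,$$
so (3) holds. For $z$ uniform on $[0,M]$,
$$\mathbb E\,e^{r(y,z)-z}\le\frac1M\left(\int_0^ye^{-z}dz+\int_y^\infty e^{y-z}dz\right)\le\frac{4\varepsilon}B .$$
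Apply Lemma 5 with $\gamma=1$, followed by Jensen's inequality. Since $\varepsilon/h=n$ and $2n^2\delta/h\le n$, we obtain $\mathbb E[q]\ln3\ge N\ln\frac B{4\varepsilon}-2n$. ∎

*Remark.* These proofs use only that a query has three possible answers. They therefore cover $\mathbf w=\mathbf 1_n$, $\mathbf w=\mathbf v$, and the packing-LP comparisons of [BBDM26].

## 4 Approximate Profit Maximization using Comparison Oracle

**Theorem 7.** *Let $\alpha>1$ and $D=\max\{\alpha,1/(\alpha-1)\}$. There is an $\alpha$-approximation with query complexity*
$$O\left(nR(\alpha)+\lceil B\rceil\log\frac{Dn}{\lceil B\rceil}+D^3\log^4\frac D\delta\right).$$

The algorithm has three phases.

- The first phase identifies the $\lceil B\rceil$ most valuable items (Section 4.1).
- The second selects a *plan*, which implicitly specifies the items to sell (Section 4.2).
- The third chooses markups for those items (Section 4.3).

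For the analysis only, index the items so that $v_1>\dots>v_n$. Put $f=\lceil B\rceil$, which is less than $n$ by (1), and let
$$S=\{1,\dots,f-1\},\qquad U=\{f+1,\dots,n\},\qquad u_i=v_i/v_f .$$
Every quotient of two values lies in $F=\{j/j':j,j'\in[1/\delta]\}$. We have $|F|\le\delta^{-2}$, and distinct elements of $F$ differ by at least $\delta^2$.

Let $\eta$ be a sufficiently small constant multiple of $1/D$, and put $\ell=\log(1/(\eta\delta))$.

### 4.1 Implementing Tests and Estimating Sums

**Lemma 8.** *Each of the following takes at most one query.*

*(i) (Pair test.) Given items $i\ne j$ and a real $\theta$, decide whether $v_j/v_i\ge\theta$.*

*(ii) (Group test.) Given a set $I$ and thresholds $\theta_i\in F\cap(0,1]$, where either $I\subseteq U$ or all $\theta_i=1$, decide whether $u_i\ge\theta_i$ for some $i\in I$.*

*Proof.* We extend the one-item perturbation of [BBDM26] to sets. Put $\xi=\delta^2/(3n^2)$. Given positive prices $\mathbf p$, obtain $\mathbf p'$ by multiplying the prices in $I$ by $1-\xi$. Suppose that the greedy order is unchanged and that $\sum_ip'_i>B$.

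If no item of $I$ is bought at $\mathbf p$, the two bundles agree. Otherwise $\mathbf x^*(\mathbf p')\ge\mathbf x^*(\mathbf p)$ coordinatewise, and the bundles differ because $\mathbf p'^\top\mathbf x^*(\mathbf p)<B=\mathbf p'^\top\mathbf x^*(\mathbf p')$. So $\mathcal O_{\mathbf w}(\mathbf p,\mathbf p')\ne0$ exactly when an item of $I$ is bought at $\mathbf p$.

(i) By rounding up, we may assume $\theta\in F$. By exchanging $i$ and $j$ and negating the question if necessary, we may also assume $\theta\le1$. Put $\beta=B/(n-1)$ and $t=\theta-\delta^2/2$. By (1), every quotient of two values is at least $\beta+3\xi$. In particular, the answer is yes if $t<\beta$.

Otherwise, price $i$ at $1$, price $j$ at $t$, price the other items at $\beta$, and take $I=\{i\}$. Under both $\mathbf p$ and $\mathbf p'$, the other items precede $i$, and $j$ precedes $i$ exactly when $v_j/v_i\ge\theta$. The total price exceeds $B$ under both vectors. If $j$ precedes $i$, the items before $i$ have total price at least $B$. If not, their total price is $(n-2)\beta<B$. Thus $i$ is bought exactly when $v_j/v_i<\theta$.

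(ii) Set $p_i=\theta_i-\delta^2/2$ on $I$, and $p_i=1$ elsewhere. For $i\in I$, both $p_i$ and $p_i'$ lie in $(\theta_i-\delta^2,\theta_i)$. This interval misses $F$, so the greedy order is unchanged. The total price under $\mathbf p'$ exceeds $f$ if $I\subseteq U$, and it exceeds $n(1-\delta^2)>n-1$ if all $\theta_i=1$. In both cases it exceeds $B$.

If all $u_i<\theta_i$, then $I\subseteq U$ and every ratio in $I$ is below $v_f$. The top $f$ items then exhaust the budget before $I$ is reached. Otherwise, the first item of $I$ in the greedy order has ratio above $v_f$. At most $f-1<B$ items precede it, so it is bought. ∎

The first phase finds $S\cup\{f\}$ by recursively halving every set that tests positive with all $\theta_i=1$. This takes $O(f\log(2n/f))$ group tests. Another $O(f)$ pair tests identify $f$. From then on, binary search finds any single $u_i$ with $O(\ell)$ queries.

**Lemma 9.** *Let $\phi_i$ be known nonnegative functions. Each estimate below takes $O(\eta^{-2}\ell^2)$ queries and fails with probability at most $(\eta\delta)^5$.*

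*(i) If the $\phi_i$ are nondecreasing on $F\cap(0,1]$, then $\sum_{i\in U}\phi_i(u_i)$ can be estimated within a factor $1\pm\eta$. Also, $\max_{i\in U}\phi_i(u_i)$ can be found exactly with $O(\ell)$ queries.*

*(ii) Given $S'\subseteq S$ and bounds $m_i\ge\phi_i(u_i)$, the sum $\sum_{i\in S'}\phi_i(u_i)$ can be estimated within $\pm\eta\sum_{i\in S'}m_i$.*

*Proof.* (i) The maximum has at most $n|F|\le\delta^{-3}$ possible values. One group test compares it with a given number, so binary search finds it.

If the maximum is positive, draw independent standard exponentials $E_i$ and find $\max_i\phi_i(u_i)/E_i$ in the same way. Its reciprocal is exponentially distributed with rate $\sum_i\phi_i(u_i)$, as in [Coh97]. Average $O(\eta^{-2}\ell)$ independent reciprocals and apply a Chernoff bound.

(ii) Sample $O(\eta^{-2}\ell)$ items with probabilities proportional to $m_i$, and learn their $u_i$. Apply Hoeffding's inequality to the quantities $\phi_i(u_i)/m_i\in[0,1]$. ∎

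Until Section 4.4, we assume that no estimate fails.

### 4.2 Selecting a Plan

For $k\le f$, put $b_k=B-k+1>0$ and $A_k=\sum_{i<k}(1-c_i)$. Writing $s_i=v_i/v_k$, define
$$V_k=A_k+\max\Big\{\sum_{i\ge k}(s_i-c_i)x_i\ :\ \sum_{i\ge k}s_ix_i\le b_k,\ \ 0\le x_i\le1\Big\}.\tag{4}$$
Let $V=\max_{k\le f}V_k$. Note that $\sum_{i\in S}(1-c_i)=A_f\le V$.

**Lemma 10.** *(i) $\mathsf{OPT}\le V$. (ii) If $k\le k'\le f$, then $V_{k'}\ge(b_{k'}/b_k)V_k$.*

*Proof.* (i) Fix $\mathbf p$ and let $\mathbf x=\mathbf x^*(\mathbf p)$, so that $\Pi(\mathbf p)\le B-\mathbf c^\top\mathbf x$. If $x_1=\dots=x_f=1$, this is at most $A_f+b_f(1-c_f)\le V_f$, since $b_f\le1$.

Otherwise, let $k\le f$ be the first index with $x_k<1$. The budget is exhausted, and every bought item has $v_i/p_i\ge v_k$. Hence $\sum_{i\ge k}s_ix_i\ge b_k$. Scaling $(x_i)_{i\ge k}$ down until equality holds shows that
$$V_k\ge A_k+b_k-\sum_{i\ge k}c_ix_i=B-\mathbf c^\top\mathbf x.$$

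(ii) Let $\mathbf x$ attain $V_k$. The items $i<k'$ contribute at most $A_{k'}$ to $V_k$. For $i\ge k'$, set $x'_i=x_i\cdot\frac{v_{k'}}{v_k}\cdot\frac{b_{k'}}{b_k}$. This solution is feasible for $k'$, and
$$\Big(\frac{v_i}{v_{k'}}-c_i\Big)x'_i\ge\frac{b_{k'}}{b_k}\Big(\frac{v_i}{v_k}-c_i\Big)x_i.$$
Summing over $i\ge k'$ proves the claim. ∎

We next describe solutions of (4) without naming their items. Fix $k$. List all pairs $(i,u)$ with $i\ge k$, $u\in F$, and $c_i<u/u_k\le1$. Sort them by increasing $c_i/u$, breaking ties by decreasing $u$ and then by the item's input label. The list has length $J\le\delta^{-3}$.

For $0\le j\le J$, put
$$P_j=\{i:(i,u_i)\text{ is among the first }j\text{ pairs}\},\qquad W_j=\sum_{i\in P_j}s_i.$$
The sets $P_j$ are the prefixes of a greedy order for (4), restricted to the items with $s_i>c_i$. Consecutive sets differ in at most one item.

**Definition 3 (Plan).** A *plan* is a pair $(k,j)$ with $W_j\le b_k$. Its *margins* are $z_i=s_i-c_i$ for $i\in P_j$, and $z_i=0$ for all other items. If $j<J$ and $P_{j+1}\setminus P_j=\{g\}$, then $g$ is its *boundary item*. Its *value* is
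$$T=A_k+\sum_iz_i+\Big(1-\frac{c_g}{s_g}\Big)\min\{s_g,\ b_k-W_j\},$$
where the last term is omitted if there is no boundary item. To *know* a plan is to know $k$, $j$, $u_k$, the set of the top $k-1$ items, and $(g,u_g)$ if it exists.

For $i\ge k$, both $z_i$ and membership in $P_j$ are known nondecreasing functions of $u_i$ on $F\cap(0,u_k]$. Every plan has $T\le V_k$, with equality if $j$ is the largest index with $W_j\le b_k$.

**Lemma 11.** *Given a known plan and markups $y_i\ge0$, one can compute, without queries, prices $\mathbf p\ge\mathbf c$ such that*
$$\Pi(\mathbf p)\ge(1-\eta)\Big(T-\sum_iz_i+\sum_ir(y_i,z_i)\Big).$$
*This holds for any choice of $\eta\in(0,1)$.*

*Proof.* Choose $\xi>0$ such that $2\xi<\delta^2$ and $2\xi\le\eta(u/u_k-c_i)$ for every listed pair $(i,u)$. If there is a boundary item, set $p_g=(1-\xi)s_g$.

For each other $i\ge k$, let $u_i^+$ be the least $u$ such that $(i,u)$ is among the first $j$ pairs and $u/u_k-c_i\ge y_i$. If it exists, set $p_i=(1-2\xi)u_i^+/u_k$. Price all remaining items at $1$. Then $\mathbf p\ge\mathbf c$.

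Call $i$ *accepted* if $u_i^+$ exists and $u_i\ge u_i^+$. Equivalently, $i\in P_j$ and $z_i\ge y_i$. The accepted items and the top $k-1$ items have ratios above $v_k/(1-\xi)$. The boundary item has exactly this ratio. All other items have ratio at most $v_k$, because $u_i<u_i^+$ implies $u_i/u_i^+\le1-\delta^2$.

The accepted items and the top $k-1$ items have total price at most $W_j+k-1\le B$, so they are bought in full. Each accepted item yields at least $(1-\eta)y_i$. The buyer then takes at least $\min\{1,(b_k-W_j)/s_g\}$ units of $g$, at a profit of at least $(1-\eta)(s_g-c_g)$ per unit. Later purchases yield nonnegative profit. ∎

**Lemma 12.** *With $O(f\log(1/\eta)+\eta^{-3}\ell^4)$ queries, one can obtain a known plan of value at least $(1-O(\eta))V$.*

*Proof.* **Candidates for $k$.** Group the indices $k\le f$ by $\lfloor\log_{1+\eta}b_k\rfloor$, and keep the largest index in each group. This leaves $O(\eta^{-1}\log n)$ candidates. By Lemma 10(ii), one of them has $V_k\ge(1-\eta)V$.

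We partition the top $f$ items at all candidate ranks, using pair tests and linear-time selection [BFP+73]. First cut, from the top down, at the ranks where $\lfloor\log_2b_k\rfloor$ changes. The remaining sets shrink geometrically, so this takes $O(f)$ tests. Each piece contains $O(1/\eta)$ candidates, so recursively cutting at the middle candidate takes $O(f\log(1/\eta))$ tests in total. Then learn $u_k$ for each candidate.

**Choosing $j$.** Fix a candidate $k$. Only $f-k<b_k$ items of $S$ have index at least $k$, and each has $s_i\le1$. The contribution of item $f$ is known. Thus Lemma 9 estimates any $W_j$ within $\eta(W_j+b_k)$.

Call $j$ *light* if $j=0$ or its estimate is at most $(1-2\eta)b_k$, and *heavy* otherwise. A light index has $W_j\le b_k$, and a heavy index has $W_j\ge(1-4\eta)b_k$. Binary search with $O(\ell)$ estimates finds a light $j$ such that either $j=J$ or $j+1$ is heavy. If $j<J$, we learn $u_i$ for the item in pair $j+1$, which tells us whether it is a boundary item.

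If $j=J$, then $T=V_k$. Otherwise $T-A_k$ is the optimum of the knapsack in (4) at capacity $\min\{b_k,W_{j+1}\}\ge(1-4\eta)b_k$. Hence $T\ge(1-4\eta)V_k$.

**Comparing candidates.** Apply Lemma 9 with $m_i=1-c_i$ on $S$. It estimates $\sum_iz_i$ within $2\eta V$. Replacing $W_j$ by its estimate changes the boundary term by at most $2\eta b_k(1-c_g/s_g)$. This is $O(\eta V)$, because the plan's solution of (4) uses at least $(1-4\eta)b_k$ capacity and earns at least $1-c_g/s_g$ per unit of capacity.

So we can estimate each $T$ within $O(\eta V)$. Keep the plan with the largest estimate. In all, we used $O(\eta^{-1}\ell^2)$ estimates. ∎

### 4.3 Choosing the Markups

Fix a known plan, and let $Z=\sum_{i\in U}z_i$. For any $I\subseteq U$, one group test decides whether $\max_{i\in I}z_i\ge y$.

**Lemma 13.** *After $O(\eta^{-3}\ell^3)$ preliminary queries, one can choose markups on $U$ with either of the following guarantees.*

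*(i) $\sum_{i\in U}r(y_i,z_i)\ge(1-2\eta)Z$, using $O(n\log(1/\eta))$ further queries.*

*(ii) For $8\le\sigma\le1/\eta$, $\ \mathbb E\sum_{i\in U}r(y_i,z_i)\ge(1-O(1/\sigma))Z/\sigma$, using $O(1+ne^{-\sigma}/\sigma)$ further queries in expectation.*

*Proof.* Find $z_{\max}=\max_{i\in U}z_i$, which we may assume is positive. By Lemma 9, obtain $\widehat Z$ with $Z\le\widehat Z\le(1+3\eta)Z\le2Z$. We always clip $\widehat Z$ to $[z_{\max},nz_{\max}]$, an interval that contains $Z$.

(i) Put $\Delta=\eta\widehat Z/n$. Doubling followed by binary search finds $y_i=\Delta\lfloor z_i/\Delta\rfloor$ with $O(\log(2+z_i/\Delta))$ tests. By concavity, the total is $O(n\log(1/\eta))$. The loss is at most $n\Delta\le2\eta Z$.

(ii) **A common markup.** Put $H(y)=|\{i\in U:z_i\ge y\}|$ and $\rho=\max_yyH(y)$. The maximum is attained in $[z_{\max}/n,z_{\max}]$. Estimate $H$ on a geometric grid of ratio $1+\eta$ covering this range. This gives a markup $\widehat y$ with revenue at least $(1-O(\eta))\rho$, and a number $\widehat\rho$ with $\rho\le\widehat\rho\le(1+O(\eta))\rho$.

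If $\widehat\rho\ge\widehat Z/((1+3\eta)\sigma)$, using $\widehat y$ for every item suffices. It also suffices if $\sigma>\ln n$, since the $j$-th largest margin is at most $\rho/j$ and so $Z\le(1+\ln n)\rho$. We may therefore assume that
$$e^\sigma\le n\qquad\text{and}\qquad H(y)\le\frac Z{\sigma y}\quad\text{for all }y>0.\tag{5}$$

**Pooling.** Set
$$L=\frac{e^\sigma\widehat Z}{\sigma n},\qquad\pi=\frac{e^\sigma}{8n},\qquad G=\left\lceil\frac6{\sigma\pi}\right\rceil .$$
Then $G\pi\le6/8+1/8<1$ and $\pi Z/\sigma\le L/8$. By (5), $\pi H(2^jL)\le2^{-j}/8$ for all $j\ge0$. Proceed as follows.

1. Create $G$ disjoint pools. Independently of the other items, each item of $U$ joins any given pool with probability $\pi$, and joins no pool with probability $1-G\pi$.
2. In each pool, test the levels $L,2L,4L,\dots$ until no member's margin reaches the level. If some test was positive, give every member the last positive level as its markup.
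3. Give all remaining items the markup $y^*=Le^{-t}$, where $t$ is independent and uniform on $[0,\sigma]$.

A pool takes at most $1+\sum_{j\ge0}\pi H(2^jL)\le5/4$ tests in expectation. Since $G\le48ne^{-\sigma}/\sigma+1$, the query bound follows.

**Revenue.** Call item $i$ *large* if $z_i\ge L$, and let $Z_L\ge LH(L)$ be the total margin of the large items. The markup $y^*$ would earn
$$d_i=\frac{(\min\{z_i,L\}-Le^{-\sigma})_+}{\sigma}$$
from item $i$ in expectation. Using it for every item would therefore earn at least $(Z-Z_L-\widehat Z/\sigma)/\sigma$. We compare our markups with this baseline.

Fix a pool. A large item $i$ is its only large member with probability at least $\pi(1-\pi H(L))\ge7\pi/8$. In that event, Step 2 earns at least $z_i/2$. So Step 2 earns at least $\frac7{16}\pi Z_L$ from the pool in expectation.

The pool gives up its baseline revenue only if it contains a large item. By a union bound, the expected amount given up is at most
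$$\sum_{i\text{ large}}\pi\Big(d_i+\pi\sum_{l\ne i}d_l\Big)\le\pi H(L)\Big(\frac L\sigma+\frac{\pi Z}\sigma\Big)\le\frac{\pi Z_L}4 .$$
The net gain over all pools is thus at least $\frac3{16}G\pi Z_L\ge Z_L/\sigma$. Adding the baseline gives at least $(1-2/\sigma)Z/\sigma$. ∎

### 4.4 Proof of Theorem 7

*Proof.* Run the first phase, and select a plan by Lemma 12. For each $i\in S$, use $O(\log(1/\eta))$ pair tests to find $y_i\ge0$ with $z_i-\eta(1-c_i)\le y_i\le z_i$. Set $y_f=z_f$. These markups lose at most $\eta V$ in total.

Choose markups on $U$ by Lemma 13, and let $\omega\le1$ be the fraction of $Z$ that it guarantees. Put
$$X=T-\sum_iz_i+\sum_{i\le f}r(y_i,z_i).$$
Then $X\ge0$ and $X+Z\ge T-\eta V$. By Lemmas 10–12, the expected profit is at least
$$(1-\eta)(X+\omega Z)\ge(1-\eta)\,\omega\,(X+Z)\ge(1-O(\eta))\,\omega\,\mathsf{OPT}.\tag{6}$$

We made $O(\eta^{-1}\ell^2)$ estimates, so the probability that any fails is at most $\eta\delta$. After a failure we still have $\mathbf p\ge\mathbf c$, so the profit is nonnegative. Because $\widehat Z$ is clipped, the searches in Lemma 13 never take more than $O(n\ell)$ queries. Failures therefore preserve the final bound in (6) and add only $O(\ell)$ expected queries.

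If $\alpha$ exceeds a suitable constant $\alpha_0$, use Lemma 13(ii) with $\sigma=\alpha-C$. Then (6) is at least $\mathsf{OPT}/(\sigma+O(1))$, which is at least $\mathsf{OPT}/\alpha$ for a large enough constant $C$. By Proposition 1, $ne^{-\sigma}/\sigma=O(nR(\alpha))$.

If $\alpha\le\alpha_0$, use Lemma 13(i). Then (6) is $(1-O(\eta))\mathsf{OPT}\ge\mathsf{OPT}/\alpha$. By Proposition 1 and the continuity of $R$, we have $n\log(1/\eta)=O(nR(\alpha))$.

All remaining steps take $O(f\log(n/(\eta f))+\eta^{-3}\ell^4)$ queries. ∎

**Corollary 14.** *Let $1\le B\le n/2$, $\delta\le n^{-8}$, and $\log(1/\delta)=O(\log n)$. The following hold for large $n$.*

*(i) For $1/n\le\varepsilon\le1/2$, the optimal query complexity of a $(1+\varepsilon)$-approximation is $\Theta(n\log(1/\varepsilon))$. For every fixed ratio $\alpha>1$, it is $\Theta(n)$.*

*(ii) If $\alpha\ge2$ and $ne^{-\alpha}/\alpha\ge B\log n+\log^7n$, the optimal query complexity of an $\alpha$-approximation is $\Theta(ne^{-\alpha}/\alpha)$.*

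*(iii) If $q\le n/3$ and $q/(B\log n+\log^7n)\to\infty$, the best ratio attainable with query complexity $q$ is $\ln(n/q)-\ln\ln(n/q)\pm O(1)$.*

*Proof.* For $\alpha\ge1+1/n$ and $n\ge64$, the hypotheses of Theorem 2 hold, and $N\ge n/2-2$. Together with Proposition 1, this gives the lower bounds in (i) and (ii).

Theorem 7 gives the upper bounds, except when $\varepsilon<n^{-1/4}$. In that case, recover all value ratios with $O(n\log(1/\delta))=O(n\log(1/\varepsilon))$ pair tests. Then apply Lemma 11 to a plan of value $V$, with $\mathbf y=\mathbf z$.

For (iii), put $t=\ln(n/q)$ and let $C$ be a large constant. At $\alpha=t-\ln t+C$, the bound of Theorem 7 is at most $q$. At $\alpha=t-\ln t-C$, the bound of Theorem 2 exceeds $q$, provided this $\alpha$ is at least $2$. If it is not, the trivial lower bound of $1$ on the ratio suffices. ∎

## 5 Profit Maximization using General Oracles

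Theorem 2 holds even if the seller may ask arbitrary three-valued questions about $\mathbf v$. In that generality, its leading constant cannot be improved.

**Theorem 15.** *Fix $\alpha>1$, and suppose that $B=o(n)$ and $\log(1/\delta)=o(n)$. There is an $\alpha$-approximation that asks at most $(1+o(1))\,nR(\alpha)/\ln3$ three-valued questions.*

*Proof.* Ask for a plan of value $V$, and for the name and scaled value $u_i$ of an item with the largest margin $z_{\max}=\max_{i\in[n]}z_i$. This takes $O(f\log(2n/f)+\log(1/\delta))=o(n)$ questions. If $z_{\max}=0$, Lemma 11 finishes the proof. Otherwise it remains to choose markups. Constants below may depend on $\alpha$.

**A reference distribution.** Write $R=R(\alpha)$ and $\gamma=1/\alpha$. By (2), $\nu(y)=\gamma e^{\gamma(y-a)}/(e^y-1)$ is a density on $[a,\infty)$. For $t\ge0$,
$$\psi(t):=\ln\mathbb E_\nu e^{r(y,t)}=\ln\Big(1+\int_a^{\max\{a,t\}}\gamma e^{\gamma(y-a)}dy\Big)=\gamma(t-a)_+ .$$

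Let $\nu_t$ have density $e^{r(y,t)-\psi(t)}\nu(y)$. If $0\le s<t$ and $r(y,t)<t-s$, then $r(y,t)=r(y,t-s)$. Hence
$$\Pr_{\nu_t}[t-r(y,t)>s]\le e^{\psi(t-s)-\psi(t)}\le e^{R-\gamma s}.$$
So under $\nu_t$, the nonnegative variable $t-r(y,t)$ has mean and variance $O(1)$, uniformly in $t$.

**Choosing a scale.** For $\lambda>0$, let $X_\lambda(\mathbf y)=\sum_ir(y_i,\lambda z_i)$. Let $m(\lambda)$ be its mean under $\prod_i\nu_{\lambda z_i}$, and put
$$K(\lambda)=m(\lambda)-\sum_i\psi(\lambda z_i).$$
The function $K$ is continuous and vanishes for $\lambda z_{\max}\le a$. Item $i$ contributes the relative entropy of $\nu_{\lambda z_i}$ with respect to $\nu$, which is nonnegative. The item of largest margin contributes at least $(1-\gamma)\lambda z_{\max}-O(1)$.

Thus some $\lambda$ with $a\le\lambda z_{\max}=O(n)$ has $K(\lambda)=nR$. Since $R=\gamma a$, this $\lambda$ satisfies
$$m(\lambda)=nR+\sum_i\gamma(\lambda z_i-a)_+\ge\max\Big\{nR,\ \gamma\lambda\sum_iz_i\Big\}.\tag{7}$$

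**Choosing the markups.** Let $\mathcal E$ be the event $|X_\lambda-m(\lambda)|\le n^{2/3}$. By Chebyshev's inequality, it has probability at least $1/2$ under $\prod_i\nu_{\lambda z_i}$ for large $n$. On $\mathcal E$, the likelihood ratio of that measure to $\nu^n$ is at most $e^{nR+n^{2/3}}$. Hence $\nu^n(\mathcal E)\ge\frac12e^{-nR-n^{2/3}}$.

The seller draws $\lceil ne^{nR+n^{2/3}}\rceil$ independent vectors from $\nu^n$. With probability $1-o(1)$, one of them lies in $\mathcal E$. She asks for the index of such a vector $\mathbf y$, which takes $(1+o(1))nR/\ln3$ questions. With $O(\log n)$ more, she obtains a number $\lambda'\in[\lambda,(1+1/n)\lambda]$ of the form $a(1+1/n)^j/z_{\max}$.

By (7), the markups $y_i/\lambda'$ earn at least
$$X_\lambda(\mathbf y)/\lambda'\ge(1-o(1))\,\gamma\sum_iz_i.$$
Lemma 11 with $\eta=1/n$ now gives the ratio $\alpha+o(1)$. Finally, apply this argument to any fixed $\alpha'\in(1,\alpha)$ and let $\alpha'\to\alpha$. The theorem follows from the continuity of $R$. ∎

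## 6 Conclusion and Future Work

On fine value grids and for budgets up to $n/2$, any constant fraction of the optimal profit costs linearly many comparisons. The dependence on the fraction is given by the explicit function $R$. Comparisons attain it up to a constant factor in the ranges of Corollary 14, and general three-valued questions attain its leading constant under the assumptions of Theorem 15.

Three questions remain. First, we do not know whether comparisons alone attain the constant $R(\alpha)/\ln3$. Second, our algorithm identifies the top $\lceil B\rceil$ items, so the bounds need not match when $\alpha$ grows and $B\log n$ exceeds $nR(\alpha)$. Third, the hard instances use finely spaced margins, and the trade-off on coarse grids, with $\delta$ near $1/n$, is open.
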